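\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}
\def\freq{\mathsf{f}}
\def\Id{\mathrm{Id}}
\def\ii{\mathrm{i}}
\def\one{\mathbf{1}}
\allowdisplaybreaks

\title{Rearrangement bounds and fast-firing asymptotics for mean extracellular serotonin in a compartmental-reaction diffusion system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The serotonin level around a varicosity is set by pulsed release, saturable reuptake, and diffusion. For a small-disk reduction of a two-dimensional compartmental-reaction diffusion system with one firing frequency, Pelz, Janu\v{s}onis, and Handy placed its period average between a Jensen bound and the uptake-free level. We improve both bounds and prove them for the unreduced system, with finitely many separated balls in two or three dimensions, positive bulk degradation, and any stationary release of finite mean. There is a unique stationary solution, and it attracts all others exponentially. For every nonconstant release, its mean lies in an interval that is computed from linear responses and is strictly inside the earlier interval at every varicosity. The width is of second order in the uptake strength instead of first order. As the firing frequency $\freq$ grows with all other parameters fixed, we find the error of the Jensen bound with its exact constant. For instantaneous pulses it is of order $\freq^{-3}$ under periodic firing and $\freq^{-2}$ under Poisson firing, and no stationary spike trains have a smaller leading term than periodic ones. Under periodic firing the new lower bound recovers this error to leading order.
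\end{abstract}

\section{Introduction}

Serotonin reaches the extracellular space of the brain from varicosities, which are small swellings along serotonergic fibers. A varicosity releases a brief pulse when its fiber fires and removes serotonin at all times through transporters that saturate. Because of this saturation, the long-term mean level depends on when serotonin is released as well as on how much. An estimate that uses only the mean firing rate cannot distinguish regular firing from irregular firing or bursts.

Compartmental-reaction diffusion (CRD) systems describe such tissue by well-mixed compartments coupled through a diffusing field. Pelz and Ward reduced these systems, by formal matched asymptotics, to integro-differential equations in two dimensions \cite{PW2} and recently in three \cite{PW3}. Pelz, Janu\v{s}onis, and Handy \cite{PJH} applied the planar reduction to serotonin. Their central result on long-term behavior \cite[Proposition 3.4]{PJH} treats varicosities that either fire at a common frequency or are silent. It bounds the period-averaged steady-state from below by the response to constant release, and from above by the response without uptake. Neither bound depends on pulse shape or phase, and the distance between them tends to a positive constant as the frequency grows. Poisson firing is discussed briefly in \cite[Appendix C]{PJH}, with convergence to a steady-state assumed.

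Related questions arise in control and queueing theory. Contractive systems entrain to periodic inputs \cite{RBS}, and the resulting shift in the mean has been studied for scalar equations \cite{BRT}. Massas and Margaliot \cite{MM} express this shift through Bregman divergences for feedforward cascades, obtain its sign and its small-amplitude expansion, and list bounds on it as a topic for further research. For single-server queues with a fluctuating Poisson rate, Rolski proved that the mean workload lies between the constant-rate value \cite{R81} and the quasi-static value \cite{R86}. Hajek \cite{Hajek} proved that regular arrivals are optimal in a routing problem.

Here we analyze the full CRD system with Michaelis-Menten uptake, positive bulk degradation, and stationary release of finite mean. Theorem \ref{thm:main} strictly improves both bounds of \cite{PJH} for every nonconstant release, and reduces the distance between them from first to second order in the uptake strength. The upper bound adapts the comonotone comparison used in \cite{MN,R86}. For the lower bound we apply that comparison in the reverse direction: the known fluctuations of the uptake-free system force the true solution to fluctuate, and this lifts its mean above the Jensen bound. Theorem \ref{thm:fast} gives the exact leading term of the Jensen error for fast periodic and Poisson firing. It also shows that, for instantaneous pulses, periodic firing is asymptotically optimal among all stationary spike trains.

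Section \ref{sec:model} sets up the model, and Section \ref{sec:main} contains the two theorems. Section \ref{sec:single} treats an isolated varicosity, for which the bounds have a closed form and periodic firing can be compared with other spike trains at every frequency. Section \ref{sec:discussion} discusses consequences and limitations. The longer derivations are in the appendices.

\section{Model setup}\label{sec:model}

Let $d\in\{2,3\}$. The varicosity neighborhoods $\Omega_1,\dots,\Omega_N\subset\bR^d$ are open balls with disjoint closures, and $\Omega$ is the complement of these closures. The radii need not be small or equal. In non-dimensional variables, the bulk concentration $U$ and the local amounts $u_j$ satisfy
\begin{subequations}\label{eq:model}
\begin{align}
\partial_tU&=D\Delta U-\sigma U &&\text{in }\Omega,\\
U-\beta_j\partial_nU&=c_ju_j &&\text{on }\partial\Omega_j,\label{eq:bc}\\
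\frac{du_j}{dt}&=I_j-g_j(u_j)+D\int_{\partial\Omega_j}\partial_nU\,dS, && g_j(x):=\frac{V_jx}{K_j+x}.
\end{align}
\end{subequations}
Here $D,\sigma,c_j,V_j,K_j>0$ and $\beta_j\ge0$, the normal $n$ points out of $\Omega_j$, and $I_j$ is the release. The model of \cite{PJH} has disks of radius $\varepsilon$ and permeabilities $d_1,d_2$, which corresponds to $\beta_j=\varepsilon D/d_1$ and $c_j=c=d_2/d_1$. Instant exchange is the case $\beta_j=0$. In that case \cite{PJH} records the circular average of \eqref{eq:bc}; we keep the pointwise condition.

Inequalities between vectors or matrices, including strict ones, hold in every entry. We write $V=(V_j)$ and $g(u)=(g_j(u_j))$, and set
\[
a:=\operatorname{diag}(V_j/K_j),\qquad \psi(u):=au-g(u).
\]
For $x<0$ we put $g_j(x)=a_{jj}x$. Then $g_j$ is increasing and concave, while $\psi_j$ is nonnegative, nondecreasing, convex, and $a_{jj}$-Lipschitz.

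\subsection{Release patterns}

Fix a probability space with a measurable measure-preserving flow. A process or random measure is \emph{stationary} if the flow acts on it by time shifts. A \emph{stationary release} is a stationary vector $I$ of nonnegative measures on $\bR$ whose mean rate
\[
b:=\bE\,I((0,1])
\]
is finite and not the zero vector. It is \emph{nonconstant} unless $I=b\,dt$ almost surely. The main example is
\begin{equation}\label{eq:pulses}
I_j=r\sum_{l}\delta_\theta\bigl(t-T^{(j)}_l\bigr),
\end{equation}
where $r>0$, $\delta_\theta$ is the centered Gaussian density of standard deviation $\theta$, and $\delta_0$ is the Dirac mass. Periodic firing is stationary on a circle of time shifts, and $\bE$ is then the period average. Firing at several frequencies is stationary on a torus. Poisson trains, stationary bursting, and arbitrary correlations between fibers are also included.

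\subsection{Solutions}

Equip $L^2(\Omega)\times\bR^N$ with the norm $\|(U,u)\|^2=\int_\Omega U^2+\sum_jc_ju_j^2$. The linear exchange in \eqref{eq:model} corresponds to the quadratic form
\[
\mathfrak a(U,u)=\int_\Omega\bigl(D|\nabla U|^2+\sigma U^2\bigr)+\sum_{j:\,\beta_j>0}\frac{D}{\beta_j}\int_{\partial\Omega_j}(U-c_ju_j)^2 .
\]
Its domain consists of the pairs with $U\in H^1(\Omega)$ and with $U=c_ju_j$ on $\partial\Omega_j$ whenever $\beta_j=0$. The form is densely defined and closed. The trace inequality gives $\mathfrak a(z)\ge\lambda\|z\|^2$ for some $\lambda>0$ that does not depend on uptake or release. Let $\cA$ be the associated self-adjoint operator. By a solution of \eqref{eq:model} we mean a right-continuous mild solution $z=(U,u)$ of
\[
z'+\cA z=(0,\,I-g(u)).
\]
Since $g$ is globally Lipschitz, the initial value problem has a unique global solution.

\section{Main results}\label{sec:main}

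We first recall the result to be improved. For planar disks of radius $\varepsilon$ centered at $x_j$, with instant exchange, put $\gamma=4\pi Dc$ and
\[
\mathrm M_{jj}=-\log\frac{\varepsilon^2\sigma e^{2\gamma_e}}{4D},\qquad
\mathrm M_{jk}=2\mathcal K_0\bigl(\sqrt{\sigma/D}\,|x_j-x_k|\bigr)\quad(j\neq k).
\]
Here $\gamma_e$ is Euler's constant and $\mathcal K_\nu$ is the modified Bessel function of the second kind.

\begin{proposition}[As stated by Pelz, Janu\v{s}onis, and Handy \cite{PJH}]\label{prop:old}
Let identical varicosities in a set $\cF$ fire periodically with frequency $\freq$, the others being silent, so that $b=r\freq\one_\cF$. The period-averaged reduced system has a unique nonnegative steady-state. It lies between the solution $v$ of $\gamma\mathrm M^{-1}v+g(v)=b$ and the vector $\mathrm Mb/\gamma$.
\end{proposition}

Our proofs do not use this proposition or the asymptotic reduction behind it.

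\subsection{Exact coupling between compartments}

For a diagonal matrix $\alpha\ge0$, let $\cA_\alpha z=\cA z+(0,\alpha u)$. Let $G^\alpha_{jk}(t)$ be the $j$th amount in $e^{-t\cA_\alpha}(0,\mathbf e_k)$. This is the response at site $j$ to a unit pulse at site $k$ under linear uptake $\alpha$. We extend all kernels by zero to $t<0$ and write
\[
H^\alpha:=\int_0^\infty G^\alpha\,dt,\qquad G:=G^0,\qquad H:=H^0,\qquad P:=H^aa .
\]

\begin{lemma}[Coupling kernels]\label{lem:kernel}
\begin{enumerate}
\item[(i)] $G^\alpha\ge0$. For $t\ge0$, $G^\alpha_{jk}(t)=\int_{[\lambda,\infty)}e^{-\mu t}\rho^\alpha_{jk}(d\mu)$, where $\rho^\alpha_{jk}$ is a finite signed measure of mass $\delta_{jk}$ and $\rho^\alpha_{jj}\ge0$.
\item[(ii)] $G=G^\alpha+G*\alpha G^\alpha=G^\alpha+G^\alpha*\alpha G$. The matrix $H$ has an inverse $Q$, and $H^\alpha=(Q+\alpha)^{-1}>0$. The spectral radius of $P$ is less than one.
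\item[(iii)] There is a matrix kernel $\kappa\in L^1(0,\infty)$ with $G(t)+(\kappa*G)(t)+Q\int_0^tG=\Id$ for all $t\ge0$.
\item[(iv)] In the geometry of Proposition \ref{prop:old} with fixed centers, $H=(\Id+\cO(\varepsilon))\,\mathrm M/\gamma$ as $\varepsilon\to0$, uniformly in $c$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app:kernel}. For $y\in\bR^N$, define the \emph{static response} $S(y)$ as the solution $x$ of
\begin{equation}\label{eq:static}
Qx+g(x)=y,\qquad\text{equivalently}\qquad x=H^ay+H^a\psi(x).
\end{equation}
By (ii), the last right-hand side is a contraction in a weighted maximum norm. Hence $S$ is well defined and Lipschitz, and $S(y)\ge H^ay$. From now on,
\[
v:=S(b)=Hb-Hg(v)>0 .
\]
By (iv), $v$ and $Hb$ are the two bounds of Proposition \ref{prop:old}, with the exact matrix $H$ in place of its small-disk approximation.

\begin{remark}\label{rem:reduced}
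Positivity is the reason for working with \eqref{eq:model}. Consider a bounded solution of the reduced system \cite[(9)]{PJH} whose flux vector, here called $F$, is bounded and starts at zero. Its Laplace transform satisfies $\mathrm M(s)\hat F(s)=-\gamma\hat u(s)$, where $\mathrm M(s)$ is $\mathrm M$ with $\sigma+s$ in place of $\sigma$. If $\mathrm M_{jj}>0$, the largest eigenvalue of $\mathrm M(s)$ is positive at $s=0$ and tends to $-\infty$. It therefore vanishes at some $s_0>0$, with a positive eigenvector $\xi$ by the Perron--Frobenius theorem. Then $\xi^T\hat u(s_0)=0$, so $u$ cannot be nonnegative unless it vanishes. This artifact has $s_0$ of order $\varepsilon^{-2}$, outside the time scales for which the reduction is intended, but it prevents comparison arguments for the reduced system.
\end{remark}

\subsection{Averaged dynamics}

Our bounds are built from the responses with no uptake and with unsaturated uptake,
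\[
w:=G*I,\qquad \ell:=G^a*I .
\]
Both are linear in $I$, with means $Hb$ and $H^ab$. Only the distribution of each component at one time will be needed.

For an integrable random variable $X$, let $X^*$ be its nondecreasing quantile function on $(0,1)$. For a stationary process we use its value at time zero, and for vectors we rearrange each component separately. Write $X\preceq Y$ if $\int_s^1X^*\le\int_s^1Y^*$ for all $s\in[0,1]$. This holds if and only if $\bE\chi(X)\le\bE\chi(Y)$ for all nondecreasing convex $\chi$ \cite[Section 4.A]{SS}. In particular, $\preceq$ is preserved by each $\psi_j$. Relations $\preceq$ between nondecreasing functions on $(0,1)$ may be added. We also use the classical formula
\begin{equation}\label{eq:HL}
\int_s^1X^*=\max\{\bE[\xi X]:\ 0\le\xi\le1,\ \bE\xi=1-s\}.
\end{equation}
The next lemma is the standard comonotone bound for a sum (see \cite{MN}), written for convolutions.

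\begin{lemma}\label{lem:rearr}
Let $X_1,\dots,X_n$ be nonnegative integrable stationary processes, and let $\pi_1,\dots,\pi_n$ be finite nonnegative measures on $\bR$. Then $\sum_k\pi_k*X_k\preceq\sum_k\pi_k(\bR)X_k^*$, and the two sides have the same mean.
\end{lemma}
\begin{proof}
For $\xi$ as in \eqref{eq:HL}, stationarity gives $\bE[\xi X_k(-t)]\le\int_s^1X_k^*$ for all $t$, with equality when $s=0$. Integrate against $\pi_k(dt)$, sum over $k$, and maximize over $\xi$.
\end{proof}

The new upper bound is
\begin{equation}\label{eq:mplus}
m^+:=\int_0^1S\bigl((Q+a)\ell^*(s)\bigr)\,ds .
\end{equation}
For the lower bound, define for $A\in\bR$ and $B\ge0$
\begin{equation}\label{eq:Gamma}
\Gamma_k(A,B):=\sup_{x\ge0}\{Ag_k(x)-Bx\}=\Bigl(\sqrt{V_kA_+}-\sqrt{K_kB}\Bigr)_+^2 .
\end{equation}
If $A>0$ and $B=Ag_k'(x)$ with $x\geq0$, the supremum is attained at $x$. For a row vector $B\ge0$, put
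\[
\cL_i(B,y):=By+\sum_{k}\Gamma_k\bigl(H_{ik}-(BH)_k,\,B_k\bigr).
\]
The new lower bound is
\begin{equation}\label{eq:mminus}
m_i^-:=(Hb)_i-\inf_{B}\int_0^1\cL_i\bigl(B(s),w^*(s)\bigr)\,ds ,
\end{equation}
where the infimum is over functions $B(s)$ with bounded, nonnegative, nonincreasing components. This is a convex minimization, and every trial function gives a valid bound.

\begin{theorem}[Averaged steady-state]\label{thm:main}
Let $I$ be a stationary release.
\begin{enumerate}
\item[(a)] System \eqref{eq:model} has a unique stationary solution $z=(U,u)$. It is nonnegative, and $\ell\le u\le w$. Every solution $\tilde z$ with the same release satisfies
\[
\|\tilde z(t)-z(t)\|\le e^{-\lambda t}\|\tilde z(0)-z(0)\|,\qquad t\ge0 .
\]
For periodic release, $z$ is periodic, and the period averages of the amounts in every solution converge exponentially to $\bar u:=\bE u$.
\item[(b)] The mean $\bar u=\bE u$ satisfies $v\le m^-\le\bar u\le m^+<Hb$. If $I$ is nonconstant, then
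\[
v<m^-\le\bar u\le m^+<Hb .
\]
\item[(c)] Whatever the firing pattern, $\;m^+-m^-\le Hg(PHb)\le(Ha)\,PHb$.
\item[(d)] If $I$ has a stationary density, then $m^+\le\int_0^1S(I^*(s))\,ds$. Among all stationary releases whose densities have the same quantile functions $I_1^*,\dots,I_N^*$, the infimum of $\bar u_i$ is $v_i$ and the supremum is $\int_0^1S_i(I^*(s))\,ds$.
\end{enumerate}
\end{theorem}

For comparison, the earlier width $Hb-v=Hg(v)$ equals $PHb+\cO(|b|^2)$ for small $b$, by \eqref{eq:static}. If all $V_j$ are multiplied by a small factor $\delta$, the earlier width is of exact order $\delta$, whereas the width in (c) is $\cO(\delta^2)$.

\begin{proof}
\emph{Existence and attraction.} Set $u^0=0$ and $u^{n+1}=\ell+G^a*\psi(u^n)$. These processes are stationary and increase with $n$. Lemma \ref{lem:kernel}(ii) gives $w=\ell+G^a*aw$, and $\psi(x)\le ax$ for $x\ge0$, so $u^n\le w$. Since $b$ is finite and $G$ decays exponentially, $w$ is almost surely locally bounded. The limit $u$ therefore satisfies $\ell\le u\le w$ and
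\begin{equation}\label{eq:fix}
u=\ell+G^a*\psi(u).
\end{equation}
The process
\[
z(t)=\int_{(-\infty,t]}e^{-(t-s)\cA_a}\bigl(0,\ I(ds)+\psi(u(s))\,ds\bigr)
\]
is a nonnegative stationary solution with amounts $u$. For periodic release the construction applies to every time shift and gives a periodic solution.

In the difference of two solutions the release cancels. The energy identity and the monotonicity of $g$ give
\[
\frac12\frac{d}{dt}\|\tilde z-z\|^2=-\mathfrak a(\tilde z-z)-\sum_jc_j(\tilde u_j-u_j)\bigl(g_j(\tilde u_j)-g_j(u_j)\bigr)\le-\lambda\|\tilde z-z\|^2 .
\]
If $\tilde z$ is also stationary, then $\|\tilde z(t)-z(t)\|$ has a fixed distribution and tends to zero, so it vanishes. This proves (a). Applying Lemma \ref{lem:kernel}(ii) to \eqref{eq:fix}, we also obtain
\begin{equation}\label{eq:reverse}
w=u+G*g(u),\qquad \bar u=Hb-H\,\bE g(u).
\end{equation}

\emph{Upper bound.} Set $p^0=0$ and $p^{n+1}=\ell^*+H^a\psi(p^n)$ on $(0,1)$. These functions are nondecreasing in $s$, and they increase to $p=S((Q+a)\ell^*)$. If $u^n_k\preceq p^n_k$ for all $k$, Lemma \ref{lem:rearr} gives
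\[
u_j^{n+1}\preceq\ell_j^*+\sum_kH^a_{jk}\psi_k\bigl((u_k^n)^*\bigr)\preceq\ell_j^*+\sum_kH^a_{jk}\psi_k(p_k^n)=p_j^{n+1}.
\]
Induction and monotone convergence yield $\bar u\le\int_0^1p=m^+$. Integrating $Qp+g(p)=(Q+a)\ell^*$ gives
\begin{equation}\label{eq:pbalance}
m^+=Hb-H\int_0^1g(p)\le Hb-H\,\bE g(\ell)<Hb ,
\end{equation}
because $p\ge\ell^*$ and $\bE\ell>0$.

\emph{Lower bound.} We now apply Lemma \ref{lem:rearr} to the first identity in \eqref{eq:reverse}. It gives $w_k\preceq Y_k$ with equal means, where $Y=u^*+Hg(u^*)$. Hence $\int_0^sw_k^*\ge\int_0^sY_k$ for every $s$. Each admissible $B_k$ is a nonnegative mixture of indicators of intervals $(0,s)$, so $\int_0^1B(w^*-Y)\ge0$. Therefore
\begin{align*}
(Hb)_i-\bar u_i=\int_0^1\sum_kH_{ik}g_k(u_k^*)
&\le\int_0^1\Bigl(Bw^*+\sum_k\bigl[(H_{ik}-(BH)_k)g_k(u_k^*)-B_ku_k^*\bigr]\Bigr)\\
&\le\int_0^1\cL_i(B,w^*).
\end{align*}
Taking the infimum over $B$ proves $m^-\le\bar u$.

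\emph{Comparison with the Jensen bound.} Let $\alpha=\operatorname{diag}(g_k'(v_k))$ and $R=H^\alpha$, and write $R_i$ and $H_i$ for the $i$th rows. Take the constant trial function $B^0=R_i\alpha$. Since $R\alpha H=H-R$, we have $H_i-B^0H=R_i$. Using $Hb-v=Hg(v)$, we find
\[
\int_0^1\cL_i(B^0,w^*)=B^0(Hb-v)+R_ig(v)=H_ig(v).
\]
Thus $m_i^-\ge v_i$.

Suppose that $I$ is nonconstant. By Lemma \ref{lem:kernel}(iii) and Fubini's theorem, if $\nu$ is a difference of stationary measures of finite mean and $X=G*\nu$, then for each $\tau>0$, almost surely,
\begin{equation}\label{eq:memory}
\nu((0,\tau])=\bigl[X+\kappa*X\bigr]_0^\tau+Q\int_0^\tau X\,dt .
\end{equation}
With $\nu=I$, this shows that $w=Hb$ almost surely would force $I=b\,dt$. So some $w_j^*$ is nonconstant, and $\int_0^1(\frac12-s)w_j^*(s)\,ds<0$.

For small $\delta>0$, the function $B(s)=B^0+\delta(\frac12-s)\mathbf e_j^T$ is admissible. Each $\Gamma_k$ is smooth near $(R_{ik},B_k^0)$, because $R_{ik}>0$ and $0<g_k'(v_k)<V_k/K_k$. The perturbation has mean zero, so the terms containing $\Gamma_k$ change by $\cO(\delta^2)$ after integration. Hence
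\[
\int_0^1\cL_i(B,w^*)=H_ig(v)+\delta\int_0^1\bigl(\tfrac12-s\bigr)w_j^*(s)\,ds+\cO(\delta^2)<H_ig(v)
\]
for small $\delta$. This gives $m_i^->v_i$ for every $i$ and completes (b).

\emph{Width.} Take $B_k=H_{ik}g_k'(w_k^*)$. Since $\Gamma_k$ is nondecreasing in its first argument, $\cL_i(B,w^*)\le H_ig(w^*)$. So $m^-\ge Hb-H\,\bE g(w)$. By \eqref{eq:pbalance}, the subadditivity of $g_k$ on $[0,\infty)$, and Jensen's inequality,
\[
m^+-m^-\le H\,\bE[g(w)-g(\ell)]\le H\,\bE g(w-\ell)\le Hg\bigl((H-H^a)b\bigr).
\]
As $H-H^a=PH$ and $g(x)\le ax$, part (c) follows.

\emph{Extremal releases.} If $I$ has a stationary density, Lemma \ref{lem:rearr} gives $\ell_j\preceq(H^aI^*)_j$. The induction used above compares $p^n$ with the iterates of $x\mapsto H^aI^*+H^a\psi(x)$, and yields $m^+\le\int_0^1S(I^*)$.

For sharpness, extend $I^*$ with period one and use the release $I^*(t/T)$. In rescaled time, its periodic response solves $u^T=\mathcal G_T(I^*+\psi(u^T))$, where $\mathcal G_TX(s)=\int_0^\infty G^a(t)X(s-t/T)\,dt$. Let $|X|_1$ denote the vector of $L^1(0,1)$ norms. Then $|\mathcal G_TX|_1\le H^a|X|_1$, and so for every integrable $X$,
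\begin{equation}\label{eq:residual}
|u^T-X|_1\le(\Id-P)^{-1}\bigl|\mathcal G_T(I^*+\psi(X))-X\bigr|_1 .
\end{equation}
In $L^1$ we have $\mathcal G_TX\to H^aX$ as $T\to\infty$, and $\mathcal G_TX\to H^a\int_0^1X$ as $T\to0$. Both limits hold for trigonometric polynomials, the second by the Riemann--Lebesgue lemma, and they extend by density. Choosing $X=S(I^*)$ and $X=v$, respectively, in \eqref{eq:residual} proves (d).
\end{proof}

\begin{remark}\label{rem:peaks}
The bounds pass to the space between varicosities, since $\bE U=\sum_kc_k\bar u_k\phi_k^0$ with the nonnegative functions $\phi^0_k$ of Appendix \ref{app:kernel}. Also, \eqref{eq:reverse} gives $0\le w-u\le HV$ at all times. For periodic firing, the long-term spike maxima and minima of $u_j$ are therefore within $(HV)_j$ of those of $w_j$. The estimate of these maxima in \cite[Lemma 3.5]{PJH} comes without an error bound.
\end{remark}

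\subsection{Mean levels under fast firing}

Fix the geometry, the kinetics, $r$, and $\theta\ge0$. Let the varicosities in a nonempty set $\cF$ release according to \eqref{eq:pulses} with mean frequency $\freq$, the others being silent. Define
\[
h:=H\one_\cF,\qquad W_{ik}:=\frac{H_{ik}V_kK_k}{r\,h_k^3},\qquad
\Sigma(x):=\frac1{2\pi^2}\sum_{n\ge1}\frac{e^{-4\pi^2n^2x^2}}{n^2},
\]
so that $\Sigma(0)=1/12$. As $\freq\to\infty$, the earlier width $Hb-v$ tends to $HV>0$. The true distance from the Jensen bound is much smaller.

\begin{theorem}[Error of the Jensen bound]\label{thm:fast}
The following hold for every site $i$ as $\freq\to\infty$.
\begin{enumerate}
\item[(a)] For periodic firing, uniformly in the phases,
\[
\bar u_i-v_i\sim m_i^--v_i\sim\frac{\Sigma(\theta\freq)}{\freq^3}\sum_{k\in\cF}W_{ik},
\qquad m_i^+-v_i=\cO\Bigl(\frac{\Sigma(\theta\freq)}{\freq^3}\Bigr).
\]
\item[(b)] Let $\cF$ be partitioned into fibers $\cF_m$, each carrying its own independent Poisson train. Then
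\[
\bar u_i-v_i\sim\frac1{\freq^2}\sum_{k=1}^NW_{ik}q_k,\qquad
q_k:=\sum_m\int_\bR\Bigl(\sum_{j\in\cF_m}G_{kj}*\delta_\theta\Bigr)^2dt .
\]
\item[(c)] Let $\theta=0$. For any choice, at each $\freq$, of jointly stationary spike trains of rate $\freq$ on $\cF$,
\[
\liminf_{\freq\to\infty}\ \freq^3(\bar u_i-v_i)\ge\frac1{12}\sum_{k\in\cF}W_{ik}.
\]
By (a), periodic firing attains this constant at all sites simultaneously.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:fast}.

\section{An isolated varicosity}\label{sec:single}

Let $N=1$. For $y\ge0$, the static response $S(y)$ is the nonnegative root of $Qx^2+(QK+V-y)x-Ky=0$. It is convex and increasing, being the inverse of a concave increasing function. In this case we can solve \eqref{eq:mminus} and compare spike trains at every frequency.

\begin{proposition}[Lower bound for all spike trains]\label{prop:single}
For $N=1$ and any stationary release,
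\[
m^-=\bE\,S(Qw),\qquad m^+=\bE\,S((Q+a)\ell).
\]
If $\theta=0$, every simple stationary ergodic spike train of rate $\freq$ satisfies
\begin{equation}\label{eq:floor}
\bar u\ \ge\ \freq\int_0^{1/\freq}S\Bigl(Qr\sum_{l\ge0}G(t+l/\freq)\Bigr)dt\ >\ v .
\end{equation}
For periodic firing, $\bar u$ exceeds the middle term by at most $Hg(PHb)$.
\end{proposition}

\begin{proof}
Let $x=S(Qw^*)$, so that $x+Hg(x)=w^*$. Inserting this $x$ in \eqref{eq:Gamma} gives $\cL_1(B,w^*)\ge Hg(x)$ for all $B$. Equality holds for the nonincreasing function $B=Hg'(x)/(1+Hg'(x))$. Hence $m^-=\int_0^1x$. The formula for $m^+$ is \eqref{eq:mplus}.

Let $w_{\rm per}(t)=r\sum_{l\ge0}G(t+l/\freq)$, $0\le t<1/\freq$, be the uptake-free response to periodic firing. The middle term of \eqref{eq:floor} is the corresponding $m^-$. By Theorem \ref{thm:main} and the convexity of $S$, it suffices to prove $w_{\rm per}\preceq w$.

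Fix $\tau\in(0,1/\freq)$, and treat the spikes $T_l$ as arrivals at a single-server queue with service time $\tau$. The stationary service starting times
\[
s_l=\sup_{n\le l}\{T_n+(l-n)\tau\}
\]
are finite by the ergodic theorem. This is Loynes' construction; see \cite{BB} for it and for the Palm calculus below. The busy set $\mathcal B$ is the disjoint union of the intervals $[s_l,s_l+\tau)$. It contains each $[T_l,s_l)$, and it contains the origin with probability $\freq\tau$. Let $\bE^0$ be the Palm expectation, under which $T_0=0$. By \eqref{eq:HL} and the Campbell--Mecke formula,
\[
\int_{1-\freq\tau}^1w^*\ge\bE[w(0)\one_{\mathcal B}(0)]=r\freq\,\bE^0\int_0^\infty G(t)\one_{\mathcal B}(t)\,dt .
\]
Since $[0,s_0)\subset\mathcal B$, we have $|\mathcal B\cap[s_0,s_0+t]|=|\mathcal B\cap[0,s_0+t]|-s_0\le|\mathcal B\cap[0,t]|$. By Lemma \ref{lem:kernel}(i), $G$ is decreasing and convex on $[0,\infty)$. Its monotonicity gives
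\[
\int_0^\infty G(t)\one_{\mathcal B}(t)\,dt\ge\int_0^\infty G(t)\one_{\mathcal B}(s_0+t)\,dt=\sum_{l\ge0}\int_0^\tau G(s_l-s_0+t)\,dt .
\]
The waiting times $s_l-T_l$ form a stationary sequence under the Palm law. Their increments are integrable, because $0\le s_{l+1}-s_l\le\tau+T_{l+1}-T_l$, and therefore have mean zero. So $\bE^0(s_l-s_0)=\bE^0T_l=l/\freq$. Jensen's inequality now yields
\[
\int_{1-\freq\tau}^1w^*\ge\freq\int_0^\tau w_{\rm per}\,dt=\int_{1-\freq\tau}^1w_{\rm per}^* ,
\]
where the equality holds because $w_{\rm per}$ is decreasing. As $\tau$ was arbitrary, $w_{\rm per}\preceq w$.
\end{proof}

To indicate the size of the improvement, take one disk with instant exchange and the default values of \cite{PJH}: $D=1$, $\sigma=0.04$, $\varepsilon=0.075$, $c=56.59$, $V=10.67$, $K=0.85$, and $r=250$. With $x=\varepsilon\sqrt{\sigma/D}$,
\[
Q=2\pi Dc\,\frac{x\mathcal K_1(x)}{\mathcal K_0(x)}\approx82.3,\qquad Ha\approx0.152,\qquad P\approx0.132 .
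\]
At low rates the earlier width is about $13\%$ of $Hb$. Theorem \ref{thm:main}(c) bounds the new width by $2.1\%$ of $Hb$ for every rate and pattern. At $2$ Hz, that is $\freq=2/18.75$, the conversion factor $353.67$ nM of \cite{PJH} gives an earlier width of about $11.7$ nM and a new width of at most about $2.2$ nM. Remark \ref{rem:peaks} locates the spike maxima to within $46$ nM at every frequency.

\section{Discussion}\label{sec:discussion}

The mean serotonin level in the full CRD system can be enclosed using only the distributions of two linear responses. The enclosure holds for all stationary firing of finite mean, for unequal varicosities, and in three dimensions. It also depends on the firing pattern, which the earlier bounds do not.

Theorem \ref{thm:fast} shows that the Jensen bound becomes very accurate at high frequency, and that regularity controls its error. For periodic Gaussian pulses the error decays like $\freq^{-3}e^{-4\pi^2\theta^2\freq^2}$, while for Poisson firing it decays like $\freq^{-2}$. For periodic firing, only the firing sites generate the leading error, which then spreads to the silent ones through $H$. For Poisson firing, all sites contribute.

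Some questions remain open. We have shown that periodic firing of instantaneous pulses minimizes the mean to leading order at high frequency and, for one varicosity, up to a second-order term in the uptake at every frequency. We have not shown that it is the exact minimizer at a fixed frequency. The upper bound $m^+$ has the correct order under fast periodic firing, but we do not claim that it has the correct constant. Finally, our proofs use a single species and a prescribed release. Feedback of serotonin on firing would require a different argument.

\appendix
\section{Derivation of the kernel properties}\label{app:kernel}

We prove Lemma \ref{lem:kernel}.

\emph{Part (i).} The form $\mathfrak a(U,u)+\sum_jc_j\alpha_{jj}u_j^2$ of $\cA_\alpha$ does not increase when $(U,u)$ is replaced by $(|U|,|u|)$, and its domain is preserved. By the first Beurling--Deny criterion \cite[Chapter 2]{Ouhabaz}, $e^{-t\cA_\alpha}$ preserves nonnegativity. The integral representation is the spectral theorem for $\cA_\alpha\ge\lambda$.

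\emph{Part (ii).} The convolution identities are Duhamel's formulas. For $s\ge0$, let $\phi_k^s\in H^1(\Omega)$ solve
\[
D\Delta\phi_k^s=(\sigma+s)\phi_k^s,\qquad \phi_k^s-\beta_j\partial_n\phi_k^s=\delta_{jk}\ \text{ on }\partial\Omega_j .
\]
The maximum principle gives $0\le\phi_k^s\le1$. Put $Q_{jk}(s)=-c_kD\int_{\partial\Omega_j}\partial_n\phi_k^s$. The resolvent $(U,u)=(s+\cA)^{-1}(0,y)$ satisfies $U=\sum_kc_ku_k\phi_k^s$ and $su+Q(s)u=y$. Thus the Laplace transform of $G$ obeys
\begin{equation}\label{eq:laplace}
(s+Q(s))\hat G(s)=\Id .
\end{equation}
At $s=0$ this shows that $H$ is invertible, with $Q=Q(0)$. Integrating Duhamel's formula gives $H=H^\alpha+H\alpha H^\alpha$, so $H^\alpha=(Q+\alpha)^{-1}$.

Next let $(U,u)=\cA_\alpha^{-1}(0,\mathbf e_k)\ge0$. The field $U$ is not identically zero, since otherwise \eqref{eq:bc} would give $u=0$. By the strong maximum principle, $U>0$ in $\Omega$. Suppose that $u_j=0$. Then $\partial_nU>0$ on all of $\partial\Omega_j$, by \eqref{eq:bc} where $U>0$ and by Hopf's lemma where $U=0$. This contradicts the $j$th equation, $-D\int_{\partial\Omega_j}\partial_nU=\delta_{jk}$. Hence $H^\alpha>0$. Finally, $PH\one=(H-H^a)\one<H\one$, so the nonnegative matrix $P$ has spectral radius less than one.

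\emph{Part (iii).} Green's identity gives
\[
s\langle\phi_j^0,\phi_k^s\rangle_{L^2(\Omega)}=Q_{jk}(s)/c_k-Q_{kj}(0)/c_j .
\]
Subtracting the case $s=0$ yields $Q_{jk}(s)-Q_{jk}=sc_k\langle\phi_j^0,\phi_k^s\rangle$. Let $L=-D\Delta+\sigma$ on $\Omega$ with the homogeneous boundary conditions, and let $\Pi$ be its spectral measure, which is supported in $[\sigma,\infty)$. Then $\phi_k^s=\phi_k^0-s(s+L)^{-1}\phi_k^0=L(s+L)^{-1}\phi_k^0$. Define
\[
\kappa_{jk}(t):=c_k\int\mu e^{-\mu t}\,\langle\phi_j^0,\Pi(d\mu)\phi_k^0\rangle .
\]
Its $L^1$ norm is at most $c_k\|\phi_j^0\|_{L^2}\|\phi_k^0\|_{L^2}$, and $Q(s)=Q+s\hat\kappa(s)$. Divide \eqref{eq:laplace} by $s$ and invert the transform. The resulting identity holds for every $t\ge0$ by continuity.

\emph{Part (iv).} Let $Z_m=2\mathcal K_0(\sqrt{\sigma/D}\,|x-x_m|)$. On $\partial\Omega_j$ we have $Z_m=\mathrm M_{mj}+\cO(\varepsilon)$. Green's identity gives
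\[
\sum_j\int_{\partial\Omega_j}Z_m\,\partial_n\phi_k^0=\int_{\partial\Omega_k}\partial_nZ_m=-4\pi\delta_{mk}+\cO(\varepsilon).
\]
On each circle $\phi_k^0$ takes one of its extreme values $0$ and $1$, so $\partial_n\phi_k^0$ has one sign there. Its integral over $\partial\Omega_j$ is $-4\pi Q_{jk}/\gamma$. Hence
\[
\mathrm MQ/\gamma=\Id+\cO\bigl(\varepsilon(1+\|Q/\gamma\|)\bigr).
\]
As $\varepsilon\to0$, the matrix $\mathrm M^{-1}$ stays bounded, and so does $Q/\gamma$. The claim follows. Neither $\mathrm M$ nor $Q/\gamma$ depends on $c$. \qed

\section{Derivation of the fast-firing asymptotics}\label{app:fast}

We prove Theorem \ref{thm:fast}. As before, let $\alpha=\operatorname{diag}(g_k'(v_k))$ and $R=H^\alpha$. Since $v=r\freq h+\cO(1)$, we have $R\to H$. For $x\ge0$, define
\[
J_k(x):=g_k(v_k)+g_k'(v_k)(x-v_k)-g_k(x)=\frac{V_kK_k(x-v_k)^2}{(K_k+v_k)^2(K_k+x)} .
\]
Subtracting $Qv+g(v)=b$ from $Q\bar u+\bE g(u)=b$ gives
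\begin{equation}\label{eq:bregman}
\bar u-v=R\,\bE J(u).
\end{equation}
This is the analogue for our network of the Bregman decomposition in \cite{MM}. Put $\zeta=u-v$ and $y=w-Hb$. By \eqref{eq:reverse},
\begin{equation}\label{eq:fluct}
\zeta=y-G*\bigl(g(u)-g(v)\bigr),\qquad |\zeta_k-y_k|\le(HV)_k .
\end{equation}

\emph{Part (a).} Write $\Sigma=\Sigma(\theta\freq)$ and $\|X\|_2^2=\bE|X|^2$. By Lemma \ref{lem:kernel}(i), $G$ has bounded variation on $\bR$. The sum $\sum_lG(t-l/\freq)$ differs from $\freq H$ by at most this variation. So $y=\cO(1)$ uniformly, also after smoothing by $\delta_\theta$. By \eqref{eq:fluct}, $u=r\freq h+\cO(1)$ uniformly. In this range $g_k'=\cO(\freq^{-2})$, and \eqref{eq:fluct} gives
\begin{equation}\label{eq:close}
\|\zeta-y\|_2\le C\freq^{-2}\|\zeta\|_2 .
\end{equation}

For $j\in\cF$, the $n$th Fourier coefficient of $I_j$ has modulus $r\freq e^{-2\pi^2n^2\theta^2\freq^2}$. By Lemma \ref{lem:kernel}(i) and dominated convergence, $\ii\omega\hat G(\ii\omega)\to\Id$ as $|\omega|\to\infty$. Parseval's identity therefore gives, uniformly in the phases,
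\begin{equation}\label{eq:variance}
\|y_k\|_2^2=r^2\Sigma\,\bigl((\one_\cF)_k+o(1)\bigr).
\end{equation}
By \eqref{eq:close}, the same holds for $\zeta_k$. Since $\bE J_k(u_k)=(1+o(1))V_kK_k\|\zeta_k\|_2^2/(r\freq h_k)^3$, identity \eqref{eq:bregman} gives the formula for $\bar u_i-v_i$.

For $m^+$, the same arguments with $G^a$ show that $\ell-H^ab$ is uniformly bounded and has mean square $\cO(\Sigma)$. As $S$ is Lipschitz, both properties pass to $p-v$, where $p=S((Q+a)\ell^*)$. The equality in \eqref{eq:pbalance} gives, as in \eqref{eq:bregman},
\[
m^+-v=R\int_0^1J(p)=\cO(\Sigma\freq^{-3}).
\]

For $m^-$, put $x=v+y^*$ and take $B_k=R_{ik}g_k'(x_k)$, which is admissible for large $\freq$. With $B^0=R_i\alpha$,
\[
B-B^0=\cO(\freq^{-3}|y^*|),\qquad A:=H_i-BH=R_i-(B-B^0)H .
\]
As a function of $A_k$, the difference $\Gamma_k(A_k,B_k)-(A_kg_k(x_k)-B_kx_k)$ is nonnegative and vanishes at $A_k=R_{ik}$. By \eqref{eq:Gamma}, its second derivative is bounded near that point, uniformly for large $\freq$. The difference is thus $\cO(\freq^{-6}|y^*|^2)$. Using $w^*-x=Hg(v)$ and $B^0H=H_i-R_i$, we obtain
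\begin{align*}
\cL_i(B,w^*)&=BHg(v)+Ag(x)+\cO(\freq^{-6}|y^*|^2)\\
&=H_ig(v)+\bigl(R_i-(B-B^0)H\bigr)\bigl(g(x)-g(v)\bigr)+\cO(\freq^{-6}|y^*|^2)\\
&=H_ig(v)+R_i\bigl(g(x)-g(v)\bigr)+\cO(\freq^{-5}|y^*|^2).
\end{align*}
Since $\int_0^1y^*=0$, integration gives $m_i^--v_i\ge R_i\int_0^1J(x)-\cO(\Sigma\freq^{-5})$. By \eqref{eq:variance}, the right-hand side has the stated leading term. The matching upper estimate follows from $m^-\le\bar u$.

\emph{Part (b).} By Campbell's theorem, $\bE y_k^2=r^2\freq q_k$, and each higher cumulant of $y_k$ is $\cO(\freq)$. Here $q_k>0$ because $H>0$. As $y_k$ is centered, \eqref{eq:fluct} gives $\bE\zeta_k^2\sim r^2\freq q_k$ and $\bE\zeta_k^6=\cO(\freq^3)$. Consequently,
\[
\bE\bigl[\zeta_k^2;\ |\zeta_k|>\freq^{7/8}\bigr]\le\freq^{-7/2}\,\bE\zeta_k^6=\cO(\freq^{-1/2}).
\]
On this event we use $K_k+u_k\ge K_k$, and on its complement $K_k+u_k=(1+o(1))r\freq h_k$. It follows that $\bE[\zeta_k^2/(K_k+u_k)]\to rq_k/h_k$. Substitution in \eqref{eq:bregman} proves (b).

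\emph{Part (c).} The idea is to view $u_k$ modulo $r$, which removes the pulses. Counting functions are reduced modulo one in a similar way in the study of particle systems with bounded fluctuations \cite{AGL}.

We may pass to a sequence along which $\freq^3(\bar u_i-v_i)$ tends to its lower limit, and assume that this limit is finite. Since $R_{ik}\to H_{ik}>0$, identity \eqref{eq:bregman} gives $\bE[\zeta_k^2/(K_k+u_k)]=\cO(1/\freq)$ for every $k$. By the Cauchy--Schwarz inequality,
\[
(\bE|\zeta_k|)^2\le\bE\Bigl[\frac{\zeta_k^2}{K_k+u_k}\Bigr]\,\bE[K_k+u_k]=\cO(1).
\]
Apply \eqref{eq:memory} to $\nu=I-g(u)\,dt$, and subtract $\tau(Qv+g(v))=\tau b$. This gives
\[
\zeta(\tau)-\zeta(0)=I((0,\tau])-b\tau+\mathcal E_\tau,\qquad
\bE|\mathcal E_\tau|\le C\bigl(\tau+\|\kappa(\cdot+\tau)-\kappa\|_{L^1(\bR)}\bigr)\bE|\zeta| .
\]
Take $\tau=s/\freq$ with $s\in(0,1)$. Translation is continuous in $L^1$, so $\bE|\mathcal E_\tau|\to0$ uniformly in $s$.

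Let $\chi(x)=\operatorname{dist}(x,r\mathbb Z)^2$. This function is Lipschitz and $r$-periodic, with average $r^2/12$. For $k\in\cF$, we have $I_k((0,\tau])\in r\mathbb Z$ and $b_k\tau=rs$. Stationarity therefore gives
\[
\bE\chi(\zeta_k(0))=\bE\chi(\zeta_k(\tau))=\bE\chi(\zeta_k(0)-rs)+o(1).
\]
Integrating over $s\in(0,1)$ yields $\bE\chi(\zeta_k)\to r^2/12$. Finally,
\[
\frac{\zeta_k^2}{K_k+v_k+\zeta_k}\ge\frac{\chi(\zeta_k)}{K_k+v_k+r}.
\]
For $\zeta_k\le r$ this follows from $\zeta_k^2\ge\chi(\zeta_k)$. For $\zeta_k>r$ it follows because the left-hand side is increasing and $\chi\le r^2$. Hence
\[
\bE J_k(u_k)\ge(1+o(1))\frac{V_kK_k\,r^2}{12\,(r\freq h_k)^3},\qquad k\in\cF .
\]
The remaining terms in \eqref{eq:bregman} are nonnegative, which proves (c). \qed

\end{document}
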